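# Stability of Matrix Factorization by Counting Monomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the stability theorem of Wang & Xu (2012) for matrix factorization. The theorem concerns a low-rank matrix with bounded entries, corrupted by fixed noise and then observed on a uniformly random set of entries. It bounds the root mean square error of any global least squares fit under the rank and entry constraints. Our proof uses no net, rounding or symmetrization, and quotes no concentration inequality. We control the sampling error by products over the observed entries. These products lie in a linear space whose dimension is a count of monomials, and Cramer's rule bounds their expected supremum by that dimension. The argument gives the original theorem with constant 4, and also improves the exponent of its sampling term from 1/4 to 1/2.

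## 1. Introduction

Matrix factorization predicts missing ratings by fitting a low-rank matrix to the observed ones. Wang & Xu (2012) proved that, for bounded ratings and uniform sampling, the best such fit is stable under noise. The difficult step is their Partial Observation Theorem: the error on the sample is close to the error on the whole matrix, simultaneously for all bounded matrices of rank at most $r$. There are infinitely many such matrices, and the original proof approximates them by a finite net.

We show that no approximation is needed. To each matrix we attach nonnegative functions of the sample that have mean at most one. If the sample misrepresents the matrix, one of these functions is large. All of them lie in a common linear space of some dimension $N$, and this alone forces their supremum to have mean at most $N$. Section 3 states the results and reduces stability to partial observation. Appendix A proves the latter from two lemmas, each proved in one paragraph in Appendices B and C.

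We now describe where the ingredients come from. Counting the dimension spanned by products of polynomials is the idea of Rónyai et al. (2001), who used it to bound the number of zero-patterns. Yan et al. (2026) recently applied that bound to exact identifiability in matrix completion. Barvinok (2002) used dimension in a related way, to bound the maximum of a polynomial by its moments.

Both of our lemmas are known. Versions of the first appear in Riazanov & Vyalyi (2017, Theorem 4.3) and Matsumoto & Kimura (2018, Corollary 2). We prove it with Auerbach's maximum-determinant basis, also called a barycentric spanner (Awerbuch & Kleinberg, 2004). The second is Maclaurin's inequality (Hardy et al., 1952). For a single matrix, our products are a standard variant of the exponential moment method (Hoeffding, 1963; Waudby-Smith & Ramdas, 2024), and the resulting bound on a difference of square roots goes back to Okamoto (1959) in the binomial case. Our contribution is to combine these facts into a direct proof of uniform convergence, which to our knowledge is new.

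## 2. Formulation

### 2.1. Observation Model

We use the model of Wang & Xu (2012). Let $m\le n$, $r\ge1$ and $k>0$, and put

$$
S_r=\{X\in\mathbb R^{m\times n}:\ \operatorname{rank}X\le r,\ \ |X_{ij}|\le k\ \text{ for all } i,j\}.
$$

The ground truth is $Y\in S_r$, and its corrupted version is $\hat Y=Y+E$. The noise $E$ is any real matrix fixed before sampling. We see $\hat Y$ on a set $\Omega$, drawn uniformly among all sets of $s=|\Omega|$ positions, where $1\le s\le mn$. We assume $n\ge 2$, since for $n=1$ the whole matrix is observed and there is no sampling error.

### 2.2. The Estimator

Let $P_\Omega$ set the entries outside $\Omega$ to zero. The sampled and full root mean squares of a matrix $A$ are

$$
\|A\|_\Omega=\frac{\|P_\Omega(A)\|_F}{\sqrt{s}},\qquad
\|A\|_{\rm all}=\frac{\|A\|_F}{\sqrt{mn}}.
$$

The estimator $Y^*$ is any global solution of

$$
\min_{X\in S_r}\ \|X-\hat Y\|_\Omega. \tag{1}
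$$

Equivalently, one minimizes over $X=UV^T$ with $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$, subject to $|X_{ij}|\le k$. Its error is $\mathrm{RMSE}=\|Y^*-Y\|_{\rm all}$. Logarithms are natural, and we abbreviate

$$
\eta=\frac{nr\log n}{|\Omega|}.
$$

## 3. Stability

**Theorem 1.** *In the model of Section 2, with probability at least $1-e^{-n}$, every solution of (1) satisfies*

$$
\mathrm{RMSE}\le\frac{\|P_\Omega(E)\|_F}{\sqrt{|\Omega|}}+\frac{\|E\|_F}{\sqrt{mn}}+k\min\{4\eta^{1/4},\,8\eta^{1/2}\}.
$$

Theorem 1 of Wang & Xu (2012) has the same two noise terms, a last term $Ck\eta^{1/4}$, and probability $1-2e^{-n}$. It therefore follows with $C=4$.

#### Comparison with related work

Table 1 lists the approaches we know to bounds of this kind. The three middle rows were developed for neighboring statements, with other losses, assumptions or estimators.

| Source | Treatment of the infinite class | Tools |
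|---|---|---|
| Wang & Xu (2012) | Frobenius net | Covering bound of Candès & Plan (2011); inequality of Serfling (1974) |
| Keshavan et al. (2008) | Rounding of bounded factors | Counting by types; quantization error estimate |
| Srebro et al. (2004) | Sign patterns | Warren's theorem; uniform convergence from pseudodimension |
| Foygel & Srebro (2011) | Max-norm or trace-norm ball | Rademacher bounds; generalization theorems; comparison of sampling models |
| This paper | Linear span | Cramer's rule; Maclaurin's and Markov's inequalities |

*Table 1. Routes from the sampled error to the full error.*

The most elementary earlier route is rounding. To obtain Theorem 1 that way, one must find factors of controlled size, choose a mesh, and estimate the rounding error. One must then prove a tail bound for sampling without replacement, apply it across the grid, and transfer both losses back. Our proof keeps only the counterpart of the tail bound. The other steps are replaced by one determinant argument and the remark that $(UV^T)_{ij}$ is quadratic. The sizes of $U$ and $V$ never enter.

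Square-root rates, up to logarithms, already appear in the settings of Keshavan et al. (2008) and Foygel & Srebro (2011). Here the better exponent is a by-product of the shorter proof.

### 3.1. Proof of Stability Theorem

The estimator is optimal for $\|\cdot\|_\Omega$ but is judged by $\|\cdot\|_{\rm all}$. The next theorem compares the two.

**Theorem 2.** *Fix a matrix $Z\in[-k,k]^{m\times n}$, draw $\Omega$ as in Section 2, and let*

$$
\tau=\sup_{X\in S_r}\Big|\,\|X-Z\|_\Omega-\|X-Z\|_{\rm all}\Big|.
$$

*With $d=(m+n)r+1$,*

$$
\mathbb E\exp\Big(\frac{s\tau^2}{4k^2}\Big)\le\binom{5s+d}{d}. \tag{2}
$$

*In particular, $\tau\le k\min\{4\eta^{1/4},8\eta^{1/2}\}$ with probability at least $1-e^{-n}$.*

The Partial Observation Theorem of Wang & Xu is the case $Z=\hat Y$. They use the assumption $|\hat Y_{ij}|\le k$ within their proof, in the form $(X_{ij}-\hat Y_{ij})^2\le4k^2$. Some such assumption is necessary: if $s<mn$, one large entry of $Z$ makes $\tau$ arbitrarily large for every $\Omega$.

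Theorem 1 needs no bound on $\hat Y$. We deduce it by their triangle inequality argument, preceded by a truncation.

*Proof of Theorem 1.* Obtain $Z$ by moving each entry of $\hat Y$ to the nearest point of $[-k,k]$. Then $Z$ does not depend on $\Omega$, and $|X_{ij}-Z_{ij}|\le|X_{ij}-\hat Y_{ij}|$ for every $X\in S_r$. Hence

$$
\begin{aligned}
\mathrm{RMSE}
&\le\|Y^*-Z\|_{\rm all}+\|Y-Z\|_{\rm all}\\
&\le\|Y^*-Z\|_\Omega+\tau+\|Y-Z\|_{\rm all}\\
&\le\|Y^*-\hat Y\|_\Omega+\tau+\|E\|_{\rm all}\\
&\le\|E\|_\Omega+\tau+\|E\|_{\rm all}.
\end{aligned}
$$

The last line holds because $Y$ is feasible in (1). Now bound $\tau$ by Theorem 2. ∎

Theorem 2 is proved in Appendix A.

## 4. Concluding discussions

The rank constraint enters the proof of (2) only through a degree count. Consequently, $S_r$ may be replaced by any nonempty set of arrays with entries in $[-k,k]$ that lies in the image of a polynomial map of degree $q$ in $p$ variables. The same proof gives (2) with right side $\binom{(2q+1)s+p+1}{p+1}$. This includes tensors with bounded entries and bounded CP rank, with no condition on their factors.

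Like the original proof, ours fixes the noise before the sample is drawn. If an adversary chooses $E$ after seeing $\Omega$, apply Theorem 2 with $Z=Y$ instead. Since $\|Y^*-Y\|_\Omega\le2\|E\|_\Omega$, this gives $\mathrm{RMSE}\le2\|E\|_\Omega+\tau$. Both bounds concern global solutions of (1), and we do not address how to compute one.

# Appendices

## A. Proof of Theorem 2: Partial Observation Theorem

We need one fact about suprema and one about products.

**Lemma A.1 (Dimension bound).** *Let $\mathcal F$ be a nonempty family of nonnegative functions on a finite set with the uniform distribution. Suppose that $\mathbb Ef\le1$ for every $f\in\mathcal F$, and that the span of $\mathcal F$ has dimension at most $N$. Then*

$$
\mathbb E\sup_{f\in\mathcal F}f\le N.
$$

**Lemma A.2 (Maclaurin's inequality).** *Let $w_1,\dots,w_M\ge0$ have average $\bar w$, and let $\Omega$ be a uniformly random $s$-element subset of $\{1,\dots,M\}$. Then*

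$$
\mathbb E\prod_{i\in\Omega}w_i\le\bar w^{\,s}.
$$

*Proof of Theorem 2.* For $X\in S_r$, put

$$
z_{ij}=\frac{(X_{ij}-Z_{ij})^2}{4k^2}\in[0,1],\qquad
a=\frac{\|X-Z\|_{\rm all}}{2k},\qquad
b=\frac{\|X-Z\|_\Omega}{2k}.
$$

Thus $a^2$ is the average of all the $z_{ij}$, and $b^2$ is their average over $\Omega$. We apply Lemma A.1 to the following functions of $\Omega$:

$$
f_{X,\lambda}(\Omega)=e^{s(1-\lambda)a^2}\prod_{(i,j)\in\Omega}(1-z_{ij}+\lambda z_{ij}),
\qquad X\in S_r,\ \lambda>0. \tag{A.1}
$$

**Step 1: Mean.** The $mn$ numbers $1-z_{ij}+\lambda z_{ij}$ are positive, and their average is $1+(\lambda-1)a^2\le e^{(\lambda-1)a^2}$. Lemma A.2 gives $\mathbb Ef_{X,\lambda}\le1$.

**Step 2: Dimension.** Write $X=UV^T$, and collect $\lambda$ and the entries of $U$ and $V$ into a vector $\theta\in\mathbb R^d$. Each factor $1-z_{ij}+\lambda z_{ij}$ is a polynomial of degree at most 5 in $\theta$. The product in (A.1) therefore expands as

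$$
\sum_{|\alpha|\le5s}c_\alpha(\Omega)\,\theta^\alpha,
$$

with coefficients $c_\alpha(\Omega)$ that do not depend on $\theta$. The exponential in front does not depend on $\Omega$. So every $f_{X,\lambda}$ is a linear combination of the same $N=\binom{5s+d}{d}$ functions $c_\alpha$.

**Step 3: Supremum.** For $z\in[0,1]$, concavity of the logarithm gives $\log(1-z+\lambda z)\ge z\log\lambda\ge z(1-1/\lambda)$. Summing over $\Omega$,

$$
\frac1s\log f_{X,\lambda}(\Omega)\ge a^2+b^2-\Big(\lambda a^2+\frac{b^2}{\lambda}\Big).
$$

The infimum of the bracket over $\lambda>0$ is $2ab$, also when $a$ or $b$ is zero. Hence $\sup_\lambda f_{X,\lambda}\ge e^{s(a-b)^2}$. Taking the supremum over $X$ and using Lemma A.1,

$$
\mathbb E\exp\Big(\frac{s\tau^2}{4k^2}\Big)\le\mathbb E\sup_{X,\lambda}f_{X,\lambda}\le N.
$$

This is (2).

It remains to read off the constants. By Markov's inequality, $s\tau^2\le4k^2(\log N+n)$ with probability at least $1-e^{-n}$. Since $n\ge2$ and $s\le n^2$,

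$$
N\le(5s+1)^d\le n^{5d},\qquad d\le\tfrac52nr,\qquad n\le\tfrac32nr\log n.
$$

Thus $\log N+n\le16nr\log n$, and $\tau\le8k\eta^{1/2}$ on this event. Also $\tau\le2k$ always, because $a,b\in[0,1]$. The geometric mean of these two bounds is $4k\eta^{1/4}$. ∎

## B. Proof of Lemma A.1: Dimension bound

*Proof.* Nonnegative functions of mean at most one are bounded by the size of the underlying set. Taking the closure of $\mathcal F$ preserves the hypotheses, so we may assume that $\mathcal F$ is compact. Identify its span with $\mathbb R^\ell$, where $\ell\le N$; the case $\ell=0$ is trivial. Choose $f_1,\dots,f_\ell\in\mathcal F$ to maximize $|\det(f_1,\dots,f_\ell)|$. The maximum is positive, so each $f\in\mathcal F$ can be written as $\sum_i t_if_i$. By Cramer's rule and maximality,

$$
|t_i|=\frac{|\det(f_1,\dots,f_{i-1},f,f_{i+1},\dots,f_\ell)|}{|\det(f_1,\dots,f_\ell)|}\le1.
$$

Since the $f_i$ are nonnegative, $f\le f_1+\dots+f_\ell$ pointwise. The right side does not depend on $f$ and has mean at most $N$. ∎

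## C. Proof of Lemma A.2: Maclaurin's inequality

*Proof.* This is the classical smoothing argument. If the weights are not all equal, pick two of them with $x<\bar w<y$. With the other weights fixed, symmetry shows that the expectation has the form $A+B(x+y)+Cxy$, where $C\ge0$. Replace $x,y$ by the nonnegative numbers $\bar w$ and $x+y-\bar w$. Their sum is unchanged and their product grows by $(\bar w-x)(y-\bar w)$, so the expectation does not decrease. Each replacement increases the number of weights equal to $\bar w$. After at most $M$ replacements all weights equal $\bar w$, and the expectation is $\bar w^{\,s}$. ∎
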